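\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\DeclareMathOperator{\maj}{maj}

\title{The Connectivity of Boolean Satisfiability:\\
One Reduction for Formulas and Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solutions of a Boolean formula induce a subgraph of the hypercube.
For formulas and circuits over a fixed finite set $B$ of Boolean
functions, Schwerdtfeger proved a dichotomy for this graph. If the
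functions in $B$ are all monotone, all affine, or all 0-separating,
then the diameter is linear, and connectivity and $st$-connectivity
are in P. For every other $B$, the diameter can be exponential and
both problems are PSPACE-complete.

We give a simpler proof. A single reduction replaces the three original
ones, and Post's classification of Boolean clones is not needed. Apart
from standard facts about Turing machines, the only result we quote in
the proof is Savitch's theorem. The dichotomy for partially quantified
formulas follows in a few more lines.
\end{abstract}

\section{Introduction}

Can one solution of a Boolean formula be turned into another by flipping
one variable at a time, without ever falsifying the formula? Is this
possible for every pair of solutions? Gopalan, Kolaitis, Maneva and
Papadimitriou \cite{gop} showed that both questions are PSPACE-complete
for 3-CNF-formulas. Schwerdtfeger \cite{sch} determined their complexity,
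and the growth of the diameter, for formulas and circuits built from any
fixed finite set $B$ of Boolean functions. His result is
Theorem~\ref{thm:main} below.

Almost all the work lies on the hard side of this dichotomy. The proof in
\cite{sch}, also presented in \cite{diss}, is the only earlier one we
know. It uses Post's lattice \cite{post} to reduce to the clones
$\cS_{12}$, $\mathsf{D}_1$ and $\cS_{02}^{r}$, and gives a separate
transformation of 3-CNF-formulas for each. Every transformation is shown
to land in its clone, to preserve connectivity, and to satisfy a
composition identity that keeps the formulas small. Quantified formulas
require a fourth transformation.

We use the same formula for every hard $B$. Write the given formula over
$B$ and the two constants. Replace 1 by a new variable $v$, and replace 0
by a function $U(\bs y)$ of further new variables that vanishes at
$\bs 0$ and at all its neighbors. The result is a $B$-formula by
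construction, so there is no clone membership and no composition identity
to check. One more gate at the output controls its value everywhere,
except where both simulated constants are wrong. \emph{We never need to
know the values there}: flipping $v$ takes any such solution into a
subcube that consists entirely of solutions. This observation removes the
case distinction from the reduction. The two auxiliary functions it needs
are simple enough to construct directly from $B$.

Several ingredients are older. Simulating constants by variables goes
back to Lewis \cite{lewis}, and balancing a formula before changing its
connectives is standard \cite{bmtv,thomas,sch}. Our output gate extends
the majority gate that Beyersdorff, Meier, Thomas and Vollmer
\cite[Lemma~4.3]{bmtv} use to guard two simulated constants in the
implication problem. Section~\ref{sec:general} reproves the weak forms of
two lemmas of \cite{gop} that suffice here. The expressibility facts of
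Section~\ref{sec:clones} also follow from Post's classification (see
\cite{ugol} for a short treatment), and their proofs begin with the usual
arguments for his completeness criterion. The easy sides are handled
essentially as in \cite{sch}. Our contribution is the uniform reduction
in Lemma~\ref{lem:reduction}, together with the direct route to it.

\begin{defn}
Let $\phi$ describe a Boolean function of $n$ variables. Its
\emph{solution graph} $G(\phi)$ has the vectors $\bs a\in\{0,1\}^n$ with
$\phi(\bs a)=1$ as vertices, two of them being adjacent if their Hamming
distance is 1. The empty graph counts as connected. The \emph{diameter}
is the largest distance in $G(\phi)$ between two vertices of the same
component. The \emph{connectivity problem} asks whether $G(\phi)$ is
connected. The \emph{$st$-connectivity problem} asks whether two given
solutions $\bs s,\bs t$ lie in the same component.

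We write $\bs 0$ for the zero vector and $\bs e_i$ for the $i$-th unit
vector.
\end{defn}

\section{Connectivity of Standard Formulas}\label{sec:general}

A \emph{standard formula} is built from $\neg$ and binary $\wedge,\vee$.
Gopalan et al.\ \cite[Lemmas 3.6 and 3.7]{gop} prove the next two lemmas
with 3-CNF-formulas. We do not need that normal form, and this allows
short proofs. The first combines their clocked, restarting machine with
a two-register encoding like that of Hirahara and Ohsaka
\cite[Section~2.1]{ho}.

\begin{lem}\label{lem:base}
Let $A\in\PSPACE$. From a word $\omega$ one can compute in polynomial time
a standard formula $\phi$ of depth $O(\log|\omega|)$ and two solutions
$\bs s,\bs t$ such that $G(\phi)$ is connected if $\omega\in A$, while
$\bs s$ and $\bs t$ lie in different components if $\omega\notin A$.
\end{lem}

\begin{proof}
Take a deterministic one-tape machine that decides $A$ in polynomial
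space and has a single accepting configuration $c_{\mathrm{acc}}$. Let
$c_0$ be its initial configuration on $\omega$. Encode configurations cell
by cell in $\{0,1\}^r$, with the state stored in the scanned cell. One
step is then a map $\delta\colon\{0,1\}^r\to\{0,1\}^r$ in which each
output bit depends on a bounded number of input bits. Here halting
configurations are fixed points, and the local rule is extended
arbitrarily to invalid patterns. With $N=2^r-1$, we have $\omega\in A$
iff $\delta^N(c_0)=c_{\mathrm{acc}}$.

Let $H=(V,E)$ be the graph on $V=\{0,1\}^r\times\{0,\dots,N\}$ with the
arcs
\[
(c,i)\to(\delta(c),i+1)\quad(i<N),\qquad
(c,N)\to(c_0,0)\quad(c\ne c_{\mathrm{acc}}).
\]
Its components are taken without regard to direction. Put $\sigma=(c_0,0)$
and $\tau=(c_{\mathrm{acc}},N)$. Following the arcs from any vertex leads
to $\sigma$ or $\tau$, and $\sigma$ leads to $\tau$ iff $\omega\in A$. So
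$H$ is connected if $\omega\in A$. No arc leaves $\tau$ and exactly one
leaves every other vertex, so if either end of an arc leads to $\tau$,
both do. Hence $\sigma$ and $\tau$ lie in different components if
$\omega\notin A$.

Write the vertices of $H$ in binary and double every bit, so that $V$
becomes a subset of $\{0,1\}^{4r}$ with no two elements at Hamming
distance 1. Let $\phi(\bs a,\bs b,p,q)$ say that one of the following
holds:
\begin{itemize}
\item $(p,q)=(1,0)$ and $\bs a\in V$;
\item $(p,q)=(0,1)$ and $\bs b\in V$;
\item $(p,q)=(1,1)$, and $\bs a=\bs b\in V$ or $(\bs a,\bs b)\in E$.
\end{itemize}
The solutions of the first kind form one subcube $R_{\bs a}$ for each
$\bs a\in V$, and those of the second kind one subcube $C_{\bs b}$ for
each $\bs b\in V$. No edge joins two of these subcubes. A solution
$(\bs a,\bs b,1,1)$ has exactly two neighbors in $G(\phi)$, one in
$R_{\bs a}$ and one in $C_{\bs b}$. Thus $R_{\bs a}$ is linked to
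$C_{\bs b}$ precisely when $\bs a=\bs b$ or $(\bs a,\bs b)\in E$, and the
components of $G(\phi)$ correspond to those of $H$. Take
$\bs s=(\sigma,\sigma,1,1)$ and $\bs t=(\tau,\tau,1,1)$.

With unbounded fan-in, $\phi$ can be written down in polynomial size and
constant depth: use locality for $c'=\delta(c)$, and a disjunction over
the position of the lowest zero of $i$ for $i'=i+1$. Balanced binary trees
then give logarithmic depth.
\end{proof}

\begin{lem}\label{lem:path}
For $n\ge1$, the $n$-dimensional hypercube has an induced path of length
at least $2^{\lfloor n/2\rfloor}$.
\end{lem}

\begin{proof}
This is clear for $n=1,2$. If $P$ is an induced path with an end $\bs b$,
then $(P\times\{00,11\})\cup\{(\bs b,0,1)\}$ is an induced path more than
twice as long, in two more dimensions.
\end{proof}

\section{Circuits, Formulas, and Clones}\label{sec:clones}

Fix a finite set $B$ of Boolean functions, regarding constants as unary
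functions. A \emph{$B$-circuit} has all its gates in $B$, and a
\emph{$B$-formula} has all its connectives in $B$. Both describe exactly
the functions of the \emph{clone} $[B]$, the closure of $B$ and the
projections under composition. Three clones occur in the dichotomy:
\begin{itemize}
\item $\cM$, the \emph{monotone} functions;
\item $\cL$, the \emph{affine} functions $c\oplus\bigoplus_{i\in I}x_i$;
\item $\cS_0$, the \emph{0-separating} functions, that is, those $f$ with
an index $i$ such that $f(\bs x)\ge x_i$ for all $\bs x$.
\end{itemize}
The \emph{dual} of $f$ is $\overline{f(\overline{\bs x})}$. Duality
commutes with composition, preserves $\cM$ and $\cL$, and exchanges
$\wedge$ with $\vee$. The ternary majority function $\maj$ is self-dual.

\begin{lem}\label{lem:maj}
If $B\nsubseteq\cL$, then $[B]$ contains $\wedge$, $\vee$ or $\maj$.
\end{lem}

\begin{proof}
By duality, we may assume that $[B]$ contains 0 if it contains any
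constant. We first find in $[B]$ a function of the form
\[
\maj(\ell_1,\ell_2,\ell_3),\qquad
\ell_1\in\{x,\overline x\},\quad \ell_2\in\{y,\overline y\},\quad
\ell_3\in\{z,\overline z,0,1\}.
\]
A non-affine binary function has one or three solutions, so it has this
form with $\ell_3$ constant.

Write a non-affine $f\in B$ as a multilinear polynomial over
$\mathrm{GF}(2)$. Among its monomials of degree at least 2 choose a
shortest one, say $x_1\cdots x_r$. Substitute $x$ for $x_1$, $y$ for
$x_2,\dots,x_r$, and $z$ for all other variables, to get $g(x,y,z)\in[B]$.
Then $g(x,y,0)$ is $xy$ plus an affine function, so it equals
$\maj(\ell_1,\ell_2,c)$ with a constant $c$. If $g$ is self-dual, it is
determined by its values at $z=0$, and hence equals
$\maj(\ell_1,\ell_2,c\oplus z)$. Otherwise $g(\bs a)=g(\overline{\bs a})$
for some $\bs a$. Putting $x$ at the zeros of $\bs a$ and $y$ at its ones
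gives $h(x,y)\in[B]$ with $h(0,1)=h(1,0)$. If $h$ is non-affine, take $h$.
If it is affine, then $h(x,x)$ is constant, so $0\in[B]$ and we take
$g(x,y,0)$.

Now remove the negations one at a time. Substituting
$\maj(\overline x,\ell_2,\ell_3)$ for $x$ in itself gives
$\maj(x,\ell_2,\ell_3)$: the value is $\ell_2$ when $\ell_2=\ell_3$, and
otherwise two negations cancel. The same works for $y$ and $z$. We end with
$\maj(x,y,0)=x\wedge y$, $\maj(x,y,1)=x\vee y$, or $\maj(x,y,z)$.
\end{proof}

\begin{lem}\label{lem:star}
If $B\nsubseteq\cM$ and $B\nsubseteq\cL$, then every standard formula
$\psi(\bs x)$ can be translated into a $B$-formula $\psi^*(\bs x,u,v)$ with
$\psi^*(\bs x,0,1)=\psi(\bs x)$. On formulas of logarithmic depth, the
translation takes polynomial time.
\end{lem}

\begin{proof}
A non-monotone function decreases along some edge of the hypercube, so
fixing all but one of its arguments gives $\neg$. By Lemma~\ref{lem:maj}
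and De Morgan's laws, $B\cup\{0,1\}$ also expresses $\wedge$ and $\vee$.
Replace each connective of $\psi$ by a fixed expression of this kind,
writing $u$ for 0 and $v$ for 1. The depth grows by a constant factor and
the arities are bounded, so a formula of depth $d$ yields one with
$2^{O(d)}$ nodes.
\end{proof}

\begin{lem}\label{lem:gates}
Let $B\nsubseteq\cM$ and $B\nsubseteq\cL$.
\begin{enumerate}
\item There is $m\in[B]$ with $m(u,u,w)=u$ and $m(0,1,w)=w$.
\item If also $B\nsubseteq\cS_0$, there is $U\in[B]$, of some arity $k$,
with $U(\bs 0)=U(\bs e_1)=\dots=U(\bs e_k)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\maj\in[B]$, take $m=U=\maj$. Otherwise $[B]$ contains $\vee$ or
$\wedge$.

1. Suppose $\vee\in[B]$. Lemma~\ref{lem:star} gives $\alpha\in[B]$ with
$\alpha(v,w,0,1)=v\wedge w$. Put
\[
m(u,v,w)=u\vee\alpha(v,w,u,z),\qquad\text{where }
z=v\vee w\vee\alpha(u,u,u,u).
\]
Let $u=0$. If $z=1$, the value is $v\wedge w$. If $z=0$, then
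$v=w=\alpha(0,0,0,0)=0$, and the value is again $v\wedge w$. So
$m=u\vee(v\wedge w)$, which is as required. If $\wedge\in[B]$, the dual
argument shows that $[B]$ contains $v\wedge(u\vee w)$, and this serves as
$m$.

2. If $\wedge\in[B]$, take $U=y_1\wedge y_2$. Suppose $\vee\in[B]$, and let
$g\in B\setminus\cS_0$ have arity $k$. For each $i$ there is a vector
$\bs a^i$ with $a^i_i=1$ and $g(\bs a^i)=0$. For each $j$, substitute the
nonempty disjunction $\bigvee\{y_i: a^i_j=1\}$ for the $j$-th argument of
$g$. This gives $h\in[B]$ with $h(\bs e_i)=g(\bs a^i)=0$ for all $i$. Put
\[
U(\bs y)=h\bigl(y_1\vee h(\bs y),y_2,\dots,y_k\bigr).
\]
Then $U$ vanishes wherever $h$ does, and if $h(\bs 0)=1$, then
$U(\bs 0)=h(\bs e_1)=0$.
\end{proof}

\begin{rem}
A reader who takes Post's lattice for granted, as \cite{sch} does, can read
these facts from it. If $B$ lies in none of $\cM,\cL,\cS_0$, then
$B\cup\{0,1\}$ is complete and $[B]$ contains one of the following clones.
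\begin{center}
\begin{tabular}{lll}
\toprule
Clone & $m(u,v,w)$ & $U(\bs y)$\\
\midrule
$\cS_{12}$ & $v\wedge(u\vee w)$ & $y_1\wedge y_2$\\
$\mathsf{D}_1$ & $\maj(u,v,w)$ & $\maj(y_1,y_2,y_3)$\\
$\cS_{02}^{r}$ for some $r\ge2$ & $u\vee(v\wedge w)$ &
$y_1+\dots+y_{r+1}\ge2$\\
\bottomrule
\end{tabular}
\end{center}
With the results quoted in \cite{sch}, the hard side thus consists of this
table, the substitution in Lemma~\ref{lem:star}, and
Section~\ref{sec:hard}.
\end{rem}

\section{Computational and Structural Dichotomies}

\begin{thm}[Schwerdtfeger \cite{sch}]\label{thm:main}
Fix a finite set $B$ of Boolean functions.
\begin{enumerate}
\item If $B$ is contained in one of $\cM$, $\cL$, $\cS_0$, then
\begin{enumerate}
\item connectivity and $st$-connectivity are in $\mathrm{P}$, both for
$B$-circuits and for $B$-formulas;
\item every $n$-ary function in $[B]$ has diameter at most $n+2$.
\end{enumerate}
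\item Otherwise,
\begin{enumerate}
\item connectivity and $st$-connectivity are $\PSPACE$-complete under
polynomial-time many-one reductions, both for $B$-circuits and for
$B$-formulas;
\item there is a constant $k$, depending on $B$, such that for every
$n\ge k+2$ some $n$-ary function in $[B]$ has diameter at least
$2^{\lfloor(n-k-1)/2\rfloor}$.
\end{enumerate}
\end{enumerate}
\end{thm}

A formula is a special circuit, so we prove upper bounds for circuits and
lower bounds for formulas.

\subsection{The Easy Side}\label{sec:easy}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let a $B$-circuit compute the $n$-ary function $f$, and let $\bs a,\bs b$
be solutions.

If $f$ is monotone, walk up from $\bs a$ to the coordinatewise disjunction
$\bs a\vee\bs b$ and then down to $\bs b$, in at most $n$ steps. If
$f\ge x_i$, the subcube $x_i=1$ consists of solutions, and $\bs a$ and
$\bs b$ are each at most one step from it. They are therefore joined in at
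most $n+2$ steps. In these two cases the answer to both problems is always
yes.

Let $f=c\oplus\bigoplus_{i\in I}x_i$. Flipping $x_i$ in a solution gives a
solution iff $i\notin I$. So $\bs a$ and $\bs b$ are connected iff they
agree on $I$, and then their distance is at most $n$. In particular, $G(f)$
is connected iff $|I|\le1$. Finally, $I=\{i:f(\bs e_i)\ne f(\bs 0)\}$ is
found by $n+1$ evaluations of the circuit.
\end{proof}

\subsection{The Hard Side}\label{sec:hard}

\begin{prop}\label{pro:pspace}
Connectivity and $st$-connectivity are in $\PSPACE$ for $B$-circuits.
\end{prop}

\begin{proof}
A path can be guessed and checked one vertex at a time, and
$\mathrm{NPSPACE}=\PSPACE$ by Savitch's theorem \cite{sav}. For
connectivity, run this test on all pairs of solutions in turn.
\end{proof}

Now let $B$ lie in none of $\cM,\cL,\cS_0$, and fix $B$-formulas for the
functions $m$ and $U$ of Lemma~\ref{lem:gates}. Given a standard formula
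$\phi(\bs x)$ with a solution $\bs s$, take new variables
$\bs y=(y_1,\dots,y_k)$ and $v$, and define
\begin{align*}
\psi(\bs x,\bs y)&=\bigl(\phi(\bs x)\wedge(\bs y=\bs 0)\bigr)
 \vee(\bs x=\bs s),\\
F(\bs x,\bs y,v)&=m\bigl(U(\bs y),\;v,\;
 \psi^*(\bs x,\bs y,U(\bs y),v)\bigr).
\end{align*}
The two equalities inside $\psi$ stand for balanced conjunctions of
literals. Thus $\psi$ is a standard formula and $F$ is a $B$-formula.

\begin{lem}\label{lem:reduction}
The map $\bs a\mapsto\bs a'=(\bs a,\bs 0,1)$ embeds $G(\phi)$ in $G(F)$,
preserves distances, and induces a bijection between the components of the
two graphs.
\end{lem}

\begin{proof}
The identities for $m$ and $\psi^*$ give
\[
F(\bs x,\bs y,v)=
\begin{cases}
0&\text{if }U(\bs y)=0,\ v=0,\\
\psi(\bs x,\bs y)&\text{if }U(\bs y)=0,\ v=1,\\
1&\text{if }U(\bs y)=1,\ v=1.
\end{cases}
\]
We use nothing else about $F$. Since $U(\bs 0)=0$ and $\phi(\bs s)=1$, we
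have $F(\bs x,\bs 0,1)=\phi(\bs x)$. So the solutions with $\bs y=\bs 0$
and $v=1$ form a copy $K$ of $G(\phi)$.

\emph{A path can leave or enter $K$ only at $\bs s'$.} Consider
$\bs a'\in K$. Flipping a variable of $\bs x$ gives a vertex of $K$ or a
non-solution. Flipping $v$ gives a non-solution, because $U(\bs 0)=0$.
Flipping $y_i$ gives the value $\psi(\bs a,\bs e_i)$, because
$U(\bs e_i)=0$, and this is 1 only for $\bs a=\bs s$. Hence a simple path
with both ends in $K$ stays in $K$. Distances are therefore preserved, and
distinct components remain distinct.

\emph{Every solution $(\bs a,\bs b,c)$ outside $K$ is connected to
$\bs s'$.} If $U(\bs b)=1$, all vectors $(\bs x,\bs b,1)$ are solutions, so
we can set $v$ to 1 and then move $\bs x$ to $\bs s$. If $U(\bs b)=0$, then
$c=1$ and $\psi(\bs a,\bs b)=1$, which outside $K$ forces $\bs a=\bs s$.
Either way we arrive at $(\bs s,\bs b,1)$. All vectors $(\bs s,\bs y,1)$
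are solutions, so we can now move $\bs y$ to $\bs 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Membership in $\PSPACE$ is Proposition~\ref{pro:pspace}. Given
$A\in\PSPACE$ and a word $\omega$, take $\phi,\bs s,\bs t$ from
Lemma~\ref{lem:base}. Then $\psi$ has logarithmic depth, so
Lemma~\ref{lem:star} yields $F$ in polynomial time. By
Lemma~\ref{lem:reduction}, $G(F)$ is connected if $\omega\in A$, and the
solutions $\bs s'$ and $\bs t'$ lie in different components if
$\omega\notin A$. This reduces $A$ to both problems.

For the diameter, let the solutions of $\phi$ be the path of
Lemma~\ref{lem:path} in dimension $n-k-1$, and let $\bs s$ be any of them.
Then $F$ has $n$ variables, and Lemma~\ref{lem:reduction} gives the bound.
\end{proof}

\section{Connectivity of Quantified Formulas}

A \emph{quantified $B$-formula} is a $B$-formula preceded by existential
and universal quantifiers over some of its variables. Its solution graph is
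that of the function it defines on the free variables. A universal
quantifier can do the work of $U$, so $\cS_0$ is no longer an exception.

\begin{thm}[Schwerdtfeger \cite{sch}]
Fix a finite set $B$ of Boolean functions, and consider quantified
$B$-formulas with $n$ free variables.
\begin{enumerate}
\item If $B\subseteq\cM$ or $B\subseteq\cL$, then connectivity and
$st$-connectivity are in $\mathrm{P}$, and the diameter is at most $n$.
\item Otherwise both problems are $\PSPACE$-complete, and for each $n\ge2$
some formula with a single quantifier has diameter at least
$2^{\lfloor(n-1)/2\rfloor}$.
\end{enumerate}
\end{thm}

\begin{proof}
1. Quantification preserves monotonicity. In the affine case, compute the
coefficients of the quantifier-free part and eliminate the quantifiers from
the inside out. A quantifier over a variable with coefficient 0 changes
nothing. Any other one produces the constant 1 (for $\exists$) or 0 (for
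$\forall$). In both cases the arguments of Section~\ref{sec:easy} now apply.

2. Quantified formulas can be evaluated in polynomial space, so the proof of
Proposition~\ref{pro:pspace} still works. For a standard formula $\phi$,
Lemma~\ref{lem:star} and part 1 of Lemma~\ref{lem:gates} give
\[
\forall u\;m\bigl(u,v,\phi^*(\bs x,u,v)\bigr)\;\equiv\;v\wedge\phi(\bs x).
\]
Indeed, for $v=0$ the choice $u=0$ gives 0, and for $v=1$ the two choices of
$u$ give $\phi(\bs x)$ and 1. The solution graph is a copy of $G(\phi)$, so
Lemmas~\ref{lem:base} and~\ref{lem:path} finish the proof.
\end{proof}

\section{Future Directions}

For large $n$, the hypercube has induced cycles of length at least
$\lambda2^n$, with an absolute constant $\lambda>0$ (see \cite{woj}).
Applying Lemma~\ref{lem:reduction} to these cycles shows that, for each
fixed $B$ on the hard side of Theorem~\ref{thm:main}, the largest diameter
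of an $n$-ary function in $[B]$ is $\Theta(2^n)$. One may ask how the best
constant depends on $B$.

Schwerdtfeger \cite{sch} also proposes to study the graph in which up to
$d$ variables may change in one step. Our reduction isolates $K$ only
against single flips, and we leave open whether an equally uniform
argument works for $d\ge2$.

\end{document}
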